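\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf On Realizing Signed Laplacians by Positive Resistors,\\ with a Disproof of Biorci's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signed Laplacian of order $n$ is the conductance matrix of an $n$-port with at most $n(n-1)/2$ resistors, some of which may be negative. We ask how many resistors are needed when all must be positive and no transformers are used, given that such a realization exists. We show that $n(n-1)$ always suffice, and that some signed Laplacians need $n^2-O(n^{3/2})$, whatever the placement of the ports and however many interior nodes are used. Forbidding negative resistors therefore doubles the worst-case count asymptotically. The same lower bound holds on a nonempty open set of realizable positive definite matrices. This disproves, for every $n\ge360$, Biorci's conjecture that $n(n+1)/2$ resistors suffice for every realizable conductance matrix. We also show that $4n^2/3+n$ resistors suffice for every realizable conductance matrix.
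\end{abstract}

\section{Introduction}
A resistive $n$-port is a network of positive resistors that is accessed through $n$ pairs of terminals. Its synthesis from a prescribed conductance matrix, without transformers, is one of the classical problems of circuit theory. Tellegen settled the case $n=3$ in 1952 \cite{Tellegen}. Cederbaum found necessary conditions for general $n$ \cite{Cederbaum}, and Slepian and Weinberg described a realization of every diagonally dominant matrix \cite{SW}. See \cite{Boesch,Weinberg} for further classical work and \cite{WangChen} for a modern study of three-ports.

Multiports have returned in the study of graphs with negative weights. Zelazo and B\"urger related the semidefiniteness of a signed Laplacian to effective resistance \cite{Zelazo}. Chen et al.\ \cite{Chen} treated arbitrarily placed negative edges as ports, and expressed semidefiniteness and inertia through conductance matrices and the Kron reduction. In their criterion, a connected positive network enters only through its conductance matrix at the ports, which measures how much negative weight it tolerates. Their work analyzes a given network. The converse question is how large a positive network must be in order to have a given conductance matrix, in particular when that matrix is itself a signed Laplacian.

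A count of parameters suggests an answer. A symmetric matrix of order $n$ has $n(n+1)/2$ free entries. This many resistors suffice if negative resistors are allowed. They also suffice for every matrix that is realizable on $n+1$ terminals, and for every realizable matrix of order three \cite{Tellegen}. Biorci conjectured that they suffice for every realizable matrix. Naidu, Reddy, and Thulasiraman \cite{NRT} studied the conjecture and obtained upper bounds by linear programming. In the worst case their argument gives $(3n^2-n)/2$ resistors.\footnote{The conjecture and this bound are quoted from memory of \cite{NRT}, whose text was not available for checking. No proof below depends on them.} We know of no better general upper bound, and of no earlier lower bound above $n(n+1)/2$. A related phenomenon is known for one-port RLC networks, where some impedances need more energy storage elements than their degree \cite{Hughes}.

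This paper shows that the parameter count fails by a constant factor, and that signed Laplacians exhibit the failure. There are three results.
\begin{enumerate}[(a)]
\item Every realizable signed Laplacian of order $n$ has a realization with at most $n(n-1)$ resistors. For $n\ge100$, some need at least $n^2-8n^{3/2}-27n$. The worst case is thus $(1+o(1))n^2$, twice the number of free entries.
\item The same lower bound holds on a nonempty open set of realizable positive definite matrices. Hence Biorci's conjecture fails for every $n\ge360$, both for conductance matrices and for resistance matrices.
\item Every realizable conductance matrix of order $n$ has a realization with at most $4n^2/3+n$ resistors.
\end{enumerate}
The lower bounds place no restriction on the topology, the interior nodes, or the sharing of terminals. They come from a multiport that consists of two copies of one dense graph. We show that every realization of its conductance matrix must reproduce both copies, using disjoint sets of resistors.

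Section II states the problem and Section III collects the tools. Section IV describes the realizations of a signed Laplacian, and Section V proves the lower bound. General conductance matrices are treated in Section VI. Section VII lists what remains open.

{\em Notation:} We follow \cite{Chen}. The all-ones vector is $\one$, the $i$th unit vector is $d_i$, and $d_{ij}=d_i-d_j$. The transpose and the Moore--Penrose pseudoinverse of $A$ are $A'$ and $A^\dagger$. For symmetric $A$, the inequalities $A\ge0$ and $A>0$ mean positive semidefinite and positive definite. A vector $x$ is {\em balanced} if $\one'x=0$. Deleting a node $b$ from a graph $\mathbb{H}$ gives the graph $\mathbb{H}-b$.

\section{Problem Setup}
A {\em signed Laplacian} is a real symmetric matrix $Y$ with $Y\one=0$. Its edge weights are the numbers $-Y_{ij}$, $i\ne j$. It is {\em conventional} if none of them is negative.

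A {\em network} is a finite undirected graph, not necessarily connected, whose edges are resistors with finite positive conductances. Let $L$ be its Laplacian. An {\em $n$-port} is a network together with $n$ ordered pairs of nodes $(i^+,i^-)$, called ports, such that
\[
D=\begin{bmatrix}d_{1^+1^-}&\cdots&d_{n^+n^-}\end{bmatrix}
\]
has full column rank. This condition says that the ports form a forest, or equivalently that all port voltages can be imposed. Nodes that belong to a port are {\em terminals}, and the others are {\em interior}. Ports may share terminals. The {\em conductance matrix} is the symmetric matrix $Y$ given by
\begin{equation}\label{energy}
v'Yv=\min\{u'Lu:\ D'u=v\},\qquad v\in\mathbb{R}^n.
\end{equation}
This is the usual notion. If $Lu=Dy$ and $v=D'u$, then $u$ attains the minimum and $Yv=y$ is the vector of port currents.

\begin{definition}
A matrix $Y$ is {\em realizable} if it is the conductance matrix of an $n$-port. The least number of resistors in such an $n$-port is $\mu(Y)$. The maximum of $\mu(Y)$ over all realizable matrices of order $n$ is $R(n)$. The maximum over all realizable signed Laplacians of order $n$ is $S(n)$.
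\end{definition}

We consider two questions.
\begin{enumerate}[1)]
\item What is the growth of $S(n)$? If negative resistors were allowed, $n(n-1)/2$ would suffice. One would take the signed graph of $Y$, add an isolated node $0$, and use the ports $(i,0)$.
\item How large is $R(n)$? Biorci's conjecture is the statement $R(n)\le n(n+1)/2$.
\end{enumerate}

\section{Preliminaries: Resistive Networks}
\subsection{The Kron reduction}
Let $L$ be the Laplacian of a connected network and let $\alpha$ be a nonempty set of nodes. The Kron reduction onto $\alpha$ is the Schur complement $L_{\mathrm r}$ obtained by eliminating the other nodes. We use the following standard facts \cite{DB}. The matrix $L_{\mathrm r}$ is the Laplacian of a connected network on $\alpha$. Its entries are rational functions of the original conductances. Its quadratic form is the minimum of $u'Lu$ over the eliminated potentials, and $x'L_{\mathrm r}^\dagger y=x'L^\dagger y$ for balanced $x,y$ supported on $\alpha$.

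In particular, the conductance matrix of an $n$-port is unchanged if we discard the components without terminals and reduce every other component onto its terminals.

\subsection{Transfer resistances and cut nodes}
The next lemma is a familiar form of the maximum principle.

\begin{lemma}\label{cut}
Let $a,b,c$ be nodes of a connected network $\mathbb{H}$ with Laplacian $L$. Then $d_{ab}'L^\dagger d_{cb}\ge0$. The inequality is strict if and only if $a$ and $c$ both differ from $b$ and lie in the same component of $\mathbb{H}-b$.
\end{lemma}
\begin{IEEEproof}
The quantity vanishes if $a=b$ or $c=b$. Otherwise it is the $(a,c)$ entry of the inverse of the matrix obtained from $L$ by deleting row and column $b$. That matrix is block diagonal, with one irreducible nonsingular M-matrix for each component of $\mathbb{H}-b$. The inverse of each block is entrywise positive \cite{BP}.
\end{IEEEproof}

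\subsection{Limits of multiports}
\begin{lemma}\label{limit}
Consider a sequence of $n$-ports with the same graph and ports, and with bounded conductance matrices $Y_t$. Suppose that each conductance converges in $[0,\infty]$. Delete the edges with limit $0$, contract those with limit $\infty$, and give the others their limiting conductances. The result is an $n$-port, and $Y_t$ converges to its conductance matrix. Consequently, for every $r$, the realizable matrices of order $n$ with $\mu(Y)\le r$ form a closed set.
\end{lemma}
\begin{IEEEproof}
Fix $v$, and let $\Phi(v)$ be the minimum in (\ref{energy}) for the limiting network, with $\Phi(v)=\infty$ if there is no feasible potential. A feasible potential lifts to the original graph with no drop across the contracted edges. Hence $\limsup v'Y_tv\le\Phi(v)$.

For the reverse inequality, let $u$ be a minimizer for the $t$th network. Let $\mathcal I$ be the union of the $n$ intervals with endpoints $u_{i^+}$ and $u_{i^-}$. Replace each entry $u_j$ by the length of $\mathcal I\cap(-\infty,u_j]$. This preserves the port voltages and increases no potential drop. Thus the minimizers can be chosen with entries in $[0,\|v\|_1]$. Any limit point of them has port voltages $v$. It has no drop across a contracted edge, since the energies are bounded. Hence $\Phi(v)\le\liminf v'Y_tv<\infty$. So every $v$ is feasible in the limiting network, and $v'Y_tv\to\Phi(v)$.

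Finally, once isolated interior nodes are discarded, there are finitely many graphs with $n$ ports and at most $r$ edges. The last assertion follows by passing to a subsequence.
\end{IEEEproof}

\section{Signed Laplacians as Conductance Matrices}
Zero row sums force a realization to be disconnected. In the case of corank one, it is a series connection of two networks.

\begin{theorem}\label{layers}
Let $Y$ be a realizable signed Laplacian of order $n$.
\begin{enumerate}[(a)]
\item We have $\mu(Y)\le n(n-1)$.
\item If $\mathrm{corank}(Y)=1$, then in every realization exactly two components contain terminals. One contains all the $i^+$ and the other all the $i^-$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix a realization. By (\ref{energy}), the kernel of $Y$ consists of the vectors $D'u$ with $u$ constant on each component. Since $\one$ is such a vector, the two terminals of each port lie in different components. Thus the numbers $n_\ell$ of terminals in the components satisfy $n_\ell\le n$ and $\sum n_\ell\le2n$. The Kron reduction leaves at most $\sum n_\ell(n_\ell-1)/2\le n(n-1)$ resistors, which proves (a).

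Form a multigraph whose nodes are the components with terminals and whose edges are the ports. It has no loops and no isolated nodes, and its incidence matrix has rank $\mathrm{corank}(Y)$. If this rank is one, the multigraph has exactly two nodes. The equation $D'u=\one$ then gives all ports the same orientation.
\end{IEEEproof}

We call the two components in (b) the {\em layers}, and write $L_1,L_2$ for their Laplacians. Let $T_\ell$ send $d_i\in\mathbb{R}^n$ to the unit vector of the terminal of port $i$ in layer $\ell$. For balanced $x,y\in\mathbb{R}^n$, put
\[
\langle x,y\rangle_\ell=(T_\ell x)'L_\ell^\dagger(T_\ell y).
\]
If layer 1 contains the $i^+$, then the potentials $L_1^\dagger T_1y$ and $-L_2^\dagger T_2y$ solve $Lu=Dy$. Hence $YD'u=y$, and
\begin{equation}\label{series}
x'Y^\dagger y=x'D'u=\langle x,y\rangle_1+\langle x,y\rangle_2.
\end{equation}
The right-hand side does not depend on which layer is called the first.

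\begin{example}
Take a triangle on nodes $a,b,c$ and a separate edge on nodes $e,f$, all with unit conductances. The ports $(a,e)$, $(b,e)$, $(b,f)$, $(c,f)$ give
\[
Y=\begin{bmatrix}2&-2&1&-1\\-2&3&-2&1\\1&-2&3&-2\\-1&1&-2&2\end{bmatrix}.
\]
This signed Laplacian has two negative weights, although the network has none.
\end{example}

\section{Signed Laplacians That Need Many Resistors}
The bound in Theorem \ref{layers}(a) is asymptotically exact.

\begin{theorem}\label{main}
For every $n\ge100$, there is a realizable signed Laplacian $Y\ge0$ of order $n$, with integer entries and corank one, such that
\[
\mu(Y)\ge n^2-8n^{3/2}-27n.
\]
In particular, $S(n)=n^2-O(n^{3/2})$.
\end{theorem}

We would like to use the same dense graph in both layers. By itself this proves nothing, because two copies in series are equivalent to one copy with halved conductances. We therefore add $O(\sqrt n)$ nodes and ports. They force the two layers of any realization to agree on a small subspace, and the inequality between the arithmetic and harmonic means then forces agreement everywhere. The next two subsections carry this out, starting with the second step.

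\subsection{A graph with probes}
Let $m\ge q\ge2$. Divide $m$ {\em core} nodes into $q$ {\em blocks} whose sizes differ by at most one. Join every two core nodes that lie in different blocks. Let $M$ be the number of these edges, so that
\begin{equation}\label{count}
2M\ge m^2-m\lceil m/q\rceil\ge m^2-m^2/q-m.
\end{equation}
Give the edges arbitrary positive conductances $w\in\mathbb{R}^M$, and let $\Lambda_0$ be the resulting Laplacian.

For each block, take two vectors in $\mathbb{R}^m$ supported on it. The first has entries $1,1,\dots,1$ on the block, and the second has entries $1,2,3,\dots$. Call these vectors $z_1,\dots,z_{2q}$. Put $k=4q+2$ and
\[
f_l=(\Lambda_0+kI)z_l\quad(1\le l\le2q),\qquad
f_0=-\sum_{l=1}^{2q}f_l,\qquad
g_l=\one+\eta f_l\quad(0\le l\le2q),
\]
where $\eta>0$ is a rational number small enough that every $g_l$ is entrywise positive.

For each $l=0,\dots,2q$, add two nodes, called {\em twin probes}. Join each of them to every core node $i$ by the conductance $g_l(i)$. There are $k$ probes, and no two of them are adjacent. Call the resulting network $\mathbb{G}$ and its node set $\mathcal V$. The matrix $G=[\,g_0\ g_0\ g_1\ g_1\ \cdots\ g_{2q}\ g_{2q}\,]$ satisfies $G\one=k\one$, so the Laplacian of $\mathbb{G}$ is
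\[
\Lambda=\begin{bmatrix}\Lambda_0+kI&-G\\-G'&\mathrm{diag}(G'\one)\end{bmatrix}.
\]
Let $\mathcal H$ be the space of potentials $h\in\mathbb{R}^{\mathcal V}$ for which $\Lambda h$ vanishes on the core.

\begin{lemma}\label{probes}
The following statements hold.
\begin{enumerate}[(a)]
\item If $s,t$ are twin probes, then $d_{st}\in\mathcal H$.
\item Each $z_l$ is the restriction to the core of a vector in $\mathcal H$.
\item For distinct $i,j\in\mathcal V$, some $h\in\mathcal H$ has $h_i\ne h_j$.
\item The graph $\mathbb{G}-i$ is connected for every $i\in\mathcal V$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Twins have equal columns in $G$, which gives (a). The range of $G$ contains $\one$ and each $g_l$. It therefore contains $f_l=(\Lambda_0+kI)z_l$, which gives (b). The vectors in (a) distinguish a probe from every other node, and those in (b) distinguish any two core nodes. This gives (c). Statement (d) holds because every probe is adjacent to every core node, and there are at least two nodes of each kind.
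\end{IEEEproof}

\begin{lemma}\label{rigid}
Let $A,B$ be Laplacians of connected networks on $\mathcal V$. Suppose that $A^\dagger+B^\dagger=2\Lambda^\dagger$, and that $Ah=Bh=\Lambda h$ for all $h\in\mathcal H$. Then $A=B=\Lambda$.
\end{lemma}
\begin{IEEEproof}
All three matrices are invertible on the balanced vectors. There $\Lambda/2$ is the parallel sum $A(A+B)^{-1}B$ of Anderson and Duffin \cite{AD}. Writing $A$ and $B$ in terms of $A+B$ and $A-B$ gives
\begin{equation}\label{means}
E:=A+B-2\Lambda=(A-B)(A+B)^\dagger(A-B)\ge0.
\end{equation}
By hypothesis, $Eh=0$ for all $h\in\mathcal H$. If distinct nodes $i,j$ are not adjacent in $\mathbb{G}$, then $\Lambda_{ij}=0$ and so
\begin{equation}\label{sign}
E_{ij}=A_{ij}+B_{ij}\le0.
\end{equation}

Let $s$ be a probe with twin $t$. Lemma \ref{probes}(a) and (\ref{sign}) give $E_{ss}=E_{st}\le0$. Since $E\ge0$, row and column $s$ of $E$ vanish. Thus $E$ is supported on the core, and by Lemma \ref{probes}(b) its core submatrix annihilates every $z_l$.

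Let $F$ be the principal submatrix of $E$ on one block. The two vectors attached to that block are supported on it. Hence $F\one=0$ and $Fz=0$, where $z$ has distinct entries. It follows that
\[
0=z'Fz=\sum_{i<j}(-F_{ij})(z_i-z_j)^2.
\]
A block contains no edge, so every term is nonnegative by (\ref{sign}). Therefore $F$ is diagonal, and $F\one=0$ gives $F=0$.

The whole diagonal of $E$ is now zero, so $E=0$. The columns of $A-B$ are balanced, and $(A+B)^\dagger$ is positive definite on balanced vectors. Hence (\ref{means}) gives $A=B$, and both equal $\Lambda$.
\end{IEEEproof}

\subsection{A multiport that determines both layers}
Take two disjoint copies of $\mathbb{G}$. Write $[i,j]$ for the port from node $i$ of the first copy to node $j$ of the second. List the probes as $s_1,\dots,s_k$, and let $s_0,s_{k+1}$ be two distinct core nodes. Use the ports
\[
[i,i]\quad(i\in\mathcal V),\qquad [s_j,s_{j+1}]\quad(0\le j\le k).
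\]
We call the ports $[i,i]$ {\em straight}. The ports form one path and some disjoint edges, so they define an $n$-port with
\begin{equation}\label{order}
n=(m+k)+(k+1)=m+8q+5.
\end{equation}
Let $Y_{\mathbb{G}}$ be its conductance matrix. By (\ref{energy}), $Y_{\mathbb{G}}\ge0$ and its kernel is spanned by $\one$. It is thus a realizable signed Laplacian of corank one.

\begin{theorem}\label{unique}
Take any realization of $Y_{\mathbb{G}}$ and either of its layers. The straight ports have distinct terminals in that layer. If the terminal of $[i,i]$ is labeled $i$, then the Kron reduction of the layer onto these terminals is $\Lambda$.
\end{theorem}
\begin{IEEEproof}
{\em Step 1: Identities satisfied by $Y_{\mathbb{G}}$.} Order the ports of the path as $\pi_0,\dots,\pi_{2k+2}$, where $\pi_{2j}=[s_j,s_j]$ and $\pi_{2j+1}=[s_j,s_{j+1}]$. Define
\[
\sigma_r=d_{\pi_r}-d_{\pi_{r-1}}\in\mathbb{R}^n,\qquad
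\beta_j=d_{s_{j+1}}-d_{s_j}\in\mathbb{R}^{\mathcal V}.
\]
In the realization just constructed, $\sigma_{2j+1}$ is mapped to $0$ in the first layer and to $\beta_j$ in the second. The vector $\sigma_{2j+2}$ is mapped to $\beta_j$ in the first layer and to $0$ in the second. Thus (\ref{series}) gives
\begin{align}
\sigma_r'Y_{\mathbb{G}}^\dagger\sigma_{r+1}&=0 &&(1\le r\le2k+1),\label{one}\\
\sigma_{r-1}'Y_{\mathbb{G}}^\dagger\sigma_{r+1}&=\beta_{j-1}'\Lambda^\dagger\beta_j\ne0 &&(2\le r\le2k+1,\ j=\lfloor r/2\rfloor).\label{two}
\end{align}
The last quantity is nonzero by Lemma \ref{cut} and Lemma \ref{probes}(d). Regard vectors in $\mathbb{R}^{\mathcal V}$ as vectors supported on the straight ports. For balanced $x,y\in\mathbb{R}^{\mathcal V}$, (\ref{series}) also gives
\begin{equation}\label{three}
\sigma_{2j+1}'Y_{\mathbb{G}}^\dagger y=\sigma_{2j+2}'Y_{\mathbb{G}}^\dagger y=\beta_j'\Lambda^\dagger y,
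\qquad x'Y_{\mathbb{G}}^\dagger y=2x'\Lambda^\dagger y.
\end{equation}
From now on, $L_\ell$, $T_\ell$, and $\langle\cdot,\cdot\rangle_\ell$ refer to an arbitrary realization.

{\em Step 2: Consecutive ports share terminals.} By Lemma \ref{cut}, $\langle\sigma_r,\sigma_{r+1}\rangle_\ell\le0$ in both layers. The two values sum to zero by (\ref{one}), so both vanish.

Fix $2\le r\le2k+1$. By (\ref{two}), there is a layer $\ell=\ell(r)$ with
\begin{equation}\label{coupled}
\langle\sigma_{r-1},\sigma_{r+1}\rangle_\ell\ne0.
\end{equation}
Call this layer $\mathbb{H}$, and let $a,b,c,e$ be the terminals of $\pi_{r-2},\pi_{r-1},\pi_r,\pi_{r+1}$ in it. By (\ref{coupled}), $a\ne b$ and $c\ne e$. We claim that $b=c$.

Suppose that $b\ne c$. Since $\langle\sigma_{r-1},\sigma_r\rangle_\ell=0$, Lemma \ref{cut} places $a$ and $c$ in different components of $\mathbb{H}-b$. Since $\langle\sigma_r,\sigma_{r+1}\rangle_\ell=0$, it places $b$ and $e$ in different components of $\mathbb{H}-c$. The component of $e$ in $\mathbb{H}-c$, together with $c$, is connected and avoids $b$. Hence $c$ and $e$ lie in one component of $\mathbb{H}-b$, and this component does not contain $a$. Lemma \ref{cut} now gives
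\[
d_{ab}'L_\ell^\dagger d_{cb}=d_{ab}'L_\ell^\dagger d_{eb}=0.
\]
Subtracting contradicts (\ref{coupled}), and the claim follows.

We have shown that $T_{\ell(r)}\sigma_r=0$, while $T_{\ell(r)}\sigma_{r+1}\ne0$ by (\ref{coupled}). Therefore $\ell(r+1)\ne\ell(r)$ for $2\le r\le2k$. After renaming the layers if necessary,
\begin{equation}\label{alternate}
T_1\sigma_{2j+1}=0,\qquad T_2\sigma_{2j+2}=0\qquad(1\le j\le k-1).
\end{equation}

{\em Step 3: The layers respond alike to currents at the probes.} Let $1\le j\le k-1$ and let $y\in\mathbb{R}^{\mathcal V}$ be balanced. As a vector on the ports, $\beta_j=\sigma_{2j+1}+\sigma_{2j+2}$. By (\ref{alternate}), (\ref{series}), and (\ref{three}),
\[
\langle\beta_j,y\rangle_1=\langle\sigma_{2j+2},y\rangle_1
=\sigma_{2j+2}'Y_{\mathbb{G}}^\dagger y=\beta_j'\Lambda^\dagger y.
\]
Using $\sigma_{2j+1}$ gives the same value for $\langle\beta_j,y\rangle_2$. For $h\in\mathcal H$, the vector $\Lambda h$ is balanced and supported on the probes. It is thus a combination of $\beta_1,\dots,\beta_{k-1}$, and
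\begin{equation}\label{harmonic}
\langle\Lambda h,y\rangle_1=\langle\Lambda h,y\rangle_2=h'y.
\end{equation}

{\em Step 4: Identification of the layers.} If two straight ports $[i,i]$ and $[j,j]$ shared a terminal in layer $\ell$, then $T_\ell d_{ij}=0$. Equation (\ref{harmonic}) would give $h_i=h_j$ for all $h\in\mathcal H$, contrary to Lemma \ref{probes}(c). So these terminals are distinct.

Let $A$ and $B$ be the Kron reductions of the two layers onto them. On balanced vectors in $\mathbb{R}^{\mathcal V}$, the two layer forms are $x'A^\dagger y$ and $x'B^\dagger y$. Equations (\ref{series}) and (\ref{three}) give $A^\dagger+B^\dagger=2\Lambda^\dagger$. By (\ref{harmonic}), both $A^\dagger\Lambda h$ and $B^\dagger\Lambda h$ differ from $h$ by a multiple of $\one$. Hence $Ah=Bh=\Lambda h$ for $h\in\mathcal H$, and Lemma \ref{rigid} gives $A=B=\Lambda$.
\end{IEEEproof}

\subsection{Counting the resistors}
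Theorem \ref{unique} allows the same parameters to be counted twice, once in each layer.

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Put $q=\lceil\sqrt n/4\rceil$ and $m=n-8q-5$, in agreement with (\ref{order}). For $n\ge100$ we have $m\ge n-2\sqrt n-13\ge q\ge2$.

Up to isomorphism, there are finitely many connected graphs with fewer than $M$ edges and with a set of distinct nodes labeled by $\mathcal V$. For each of them, consider the map from its conductances to the $M$ weights that its Kron reduction onto $\mathcal V$ places on the core edges. This is a rational map of fewer than $M$ variables. Its $M$ coordinates are therefore algebraically dependent, so its image lies in the zero set of a nonzero polynomial. Choose a positive rational vector $w$ outside these finitely many zero sets, and use it to construct $\mathbb{G}$.

By Theorem \ref{unique}, each layer of any realization of $Y_{\mathbb{G}}$ has a Kron reduction with core weights $w$. Each layer thus contains at least $M$ resistors. The layers are disjoint, so (\ref{count}) gives
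\[
\mu(Y_{\mathbb{G}})\ge2M\ge m^2-\frac{m^2}{q}-m
\ge(n^2-4n^{3/2}-26n)-4n^{3/2}-n.
\]
The matrix $Y_{\mathbb{G}}$ is rational. A positive multiple of it has integer entries and the same value of $\mu$. The estimate of $S(n)$ follows together with Theorem \ref{layers}(a).
\end{IEEEproof}

\begin{remark}
For large $n$, the matrix $Y_{\mathbb{G}}$ just chosen must have negative weights. A conventional Laplacian is realized by its own graph, with at most $n(n-1)/2$ resistors.
\end{remark}

\section{General Conductance Matrices}
\subsection{The lower bound and Biorci's conjecture}
The matrices in Theorem \ref{main} are singular and their realizations are disconnected. Neither feature is needed for the lower bound.

\begin{theorem}\label{open}
For every $n\ge100$, there is a nonempty open set of symmetric matrices of order $n$, each of which is positive definite, is realizable, and satisfies $\mu(Y)\ge n^2-8n^{3/2}-27n$.
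\end{theorem}
\begin{IEEEproof}
Take $Y_{\mathbb{G}}$ from the proof of Theorem \ref{main}. By Lemma \ref{limit}, it has an open neighborhood $\mathcal U$ in which no matrix is realizable with fewer than $2M$ resistors. In the two-copy realization, add a conductance $\epsilon>0$ between every two nodes. The new network is connected, so its conductance matrix $Y_\epsilon$ is positive definite. By Lemma \ref{limit}, $Y_\epsilon\in\mathcal U$ for small $\epsilon$.

All pairs of nodes now have positive conductances. The Laplacian may therefore be perturbed in any symmetric direction $H$ with $H\one=0$. Write the balanced minimizer in (\ref{energy}) as $u=Xv$, so that $D'X=I$. The conductance matrix depends smoothly on the Laplacian, and its derivative in the direction $H$ is $X'HX$. For any symmetric $C$, the direction $H=DCD'$ gives the derivative $C$. The map is thus a submersion, and all matrices near $Y_\epsilon$ are realizable. Those near enough are positive definite and lie in $\mathcal U$.
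\end{IEEEproof}

\begin{corollary}
For every $n\ge360$, we have $R(n)>n(n+1)/2$. For these $n$ there are also positive definite resistance matrices of $n$-ports that cannot be realized with $n(n+1)/2$ or fewer resistors.
\end{corollary}
\begin{IEEEproof}
The bound in Theorem \ref{open} exceeds $n(n+1)/2$ when $n-16\sqrt n-55>0$, which holds for $n\ge360$. For $Y>0$, an $n$-port has conductance matrix $Y$ exactly when it has resistance matrix $Y^{-1}$.
\end{IEEEproof}

\begin{remark}
These statements concern exact realization. If a factor $1\pm\epsilon$ is tolerated in the quadratic form, then the Kron reduction followed by spectral sparsification \cite{BSS} leaves $O(n/\epsilon^2)$ resistors.
\end{remark}

\subsection{An upper bound}
The Kron reduction gives $R(n)\le2n^2-n$. Fixing the node potentials makes the realization conditions linear in the conductances, which leads to the bound $(3n^2-n)/2$ mentioned in Section I. We improve on it by a deformation that also moves the potentials.

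\begin{theorem}\label{upper}
Every realizable matrix $Y$ of order $n$ satisfies $\mu(Y)\le\frac43n^2+n$.
\end{theorem}

The proof uses the triangle case of a theorem of Bollob\'as and Nikiforov, which extends earlier work of Edwards and of Faudree.

\begin{lemma}[\cite{BN}]\label{triangle}
A simple graph with $N\ge3$ nodes and $r\ge N^2/3$ edges contains a triangle whose degrees sum to at least $6r/N$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
Adding a resistor across each port realizes $Y+\epsilon I$. By Lemma \ref{limit}, we may therefore assume $Y>0$. Among the realizations without interior nodes, choose one with the least number $r$ of resistors. Its graph is simple. Since $Y>0$, the two terminals of each port lie in the same component. Choosing one node in each component and identifying these nodes changes neither $Y$ nor $r$. So we may assume that the network is connected. It has $N\le2n$ nodes.

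Put $\nu=N-n-1$, and let the columns of $K\in\mathbb{R}^{N\times\nu}$ be a basis of the balanced vectors in $\ker D'$. Let $P=LK(K'LK)^{-1/2}$. By (\ref{energy}),
\[
u'DYD'u=\min_{\kappa}\,(u+K\kappa)'L(u+K\kappa)=u'Lu-\|P'u\|^2.
\]
Hence $L=DYD'+PP'$. The rows $p_1,\dots,p_N$ of $P$ span $\mathbb{R}^\nu$ and sum to zero.

Conversely, suppose that $Q\in\mathbb{R}^{N\times\nu}$ and that $\tilde L=DYD'+QQ'$ is the Laplacian of a connected network. Then $K'QQ'K=K'\tilde LK>0$, so $Q'K$ is invertible. For every $u$ there is thus a $\kappa$ with $Q'(u+K\kappa)=0$. By (\ref{energy}), this network also realizes $Y$.

We claim that every triangle $J$ of the network satisfies
\begin{equation}\label{degrees}
\sum_{i\in J}\deg(i)\le3n+\nu+4\le4n+3.
\end{equation}
Consider the matrices $\Delta\in\mathbb{R}^{N\times\nu}$ whose rows $\delta_i$ satisfy three conditions:
\begin{enumerate}[(i)]
\item $\delta_i=0$ for $i\notin J$;
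\item $\sum_{i\in J}\delta_i=0$;
\item $\delta_i\perp p_j$ whenever $i\in J$, $j\ne i$, and $j$ is not adjacent to $i$.
\end{enumerate}
They form a linear space of dimension at least
\[
3\nu-\nu-\sum_{i\in J}\bigl(N-1-\deg(i)\bigr)=\sum_{i\in J}\deg(i)-3n-\nu.
\]
The rows $p_j$ with $j\notin J$ span a subspace of codimension at most two, because all the rows span $\mathbb{R}^\nu$ and sum to zero. In view of (ii), the matrices $\Delta$ whose rows are orthogonal to all these $p_j$ form a space of dimension at most four. If the first inequality in (\ref{degrees}) fails, we can therefore choose $\Delta$ so that $\delta_i\not\perp p_j$ for some $i\in J$ and $j\notin J$.

Put $L(t)=DYD'+(P+t\Delta)(P+t\Delta)'$. It has zero row sums by (i) and (ii). Its entries at nonadjacent pairs remain zero by (i) and (iii), since the nodes of $J$ are mutually adjacent. The $(i,j)$ entry just selected is a nonconstant affine function of $t$, so some conductance vanishes for some real $t$. Let $t_*$ be such a value with least modulus. For $|t|<|t_*|$, the matrix $L(t)$ is the Laplacian of a network on the original graph, and so it realizes $Y$. By Lemma \ref{limit}, $L(t_*)$ realizes $Y$ too. It has fewer resistors and no interior nodes, which contradicts the choice of $r$. This proves (\ref{degrees}).

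If $r<N^2/3$, then $r<4n^2/3$. Otherwise $N\ge3$, and Lemma \ref{triangle} and (\ref{degrees}) give $r\le N(4n+3)/6\le4n^2/3+n$.
\end{IEEEproof}

\section{Conclusion}
A realizable signed Laplacian of order $n$ needs $(1+o(1))n^2$ positive resistors in the worst case, twice the number that suffices when negative resistors are allowed. For general realizable matrices and $n\ge100$, we proved
\[
n^2-8n^{3/2}-27n\le R(n)\le\tfrac43n^2+n,
\]
so Biorci's conjecture is false.

We have not determined the leading constant of $R(n)$, which these bounds place between $1$ and $4/3$. By Theorem \ref{layers}, signed Laplacians cannot give a constant above $1$. The smallest order at which the conjecture fails is also open, and we have made no attempt to optimize the threshold $360$.

\end{document}
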